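# Arbitrage in Functional Auto-Regression of the Interest Rate Curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper asks when a functional auto-regression of the forward curve can describe a bond market without arbitrage. For Brownian, Matérn and similar shocks, no compact auto-regressive operator can: almost surely, there are costless bond portfolios with mean one and arbitrarily small variance. For Hilbert-Schmidt operators, we determine exactly which decay exponents of the covariance eigenvalues, maturity by maturity, are compatible with bounded Sharpe ratios. At a maturity of $i$ periods the exponent must have risen by about $\sqrt{2i}$. The required rise is $\lceil i/2\rceil$ for futures and for lognormal pricing kernels, and $i$ for models with finitely many predictive factors. All three bounds are attained.

## 1. Introduction

Functional auto-regression is a standard tool for forecasting curves. Kargin and Onatski (2004) applied it to forward interest rates. They took the auto-regressive operator to be Hilbert-Schmidt and approximated it by a few predictive factors. They also remarked that predictable rates need not offer arbitrage, and left the implied excess returns for other work.

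A model of the forward curve, however, fixes the return on every bond. Can the returns in their model be free of arbitrage at all?

The difficulty is that a Hilbert-Schmidt operator smooths the curve. It predicts that small wiggles will vanish, and an investor can bet on each wiggle separately. The model is safe only if these bets cannot be diversified.

We answer the question in three theorems. Theorem 1 excludes every compact operator when the shocks are equally rough at short and long maturities. Theorem 2, the main result, gives a necessary and sufficient condition on how the roughness may depend on maturity. Theorem 3 shows that futures obey a strictly stronger restriction than bonds.

The question is a nonparametric relative of the consistency problem of Björk and Christensen (1999) and Filipović (1999), who showed that the Nelson-Siegel family conflicts with arbitrage-free dynamics. Their results concern finite-dimensional families of curves, while here the curves may fill the whole space. The role of the shift in maturity is known from Heath, Jarrow and Morton (1992) and Musiela (1993), and Schroers (2024) uses it in estimation. The requirement that risk premia lie in the range of the volatility operator is also standard (Ekeland and Taflin (2005)), and Kargin (2002) gives a static criterion of this kind for near-arbitrage.

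Closest to our mechanism, Bouchaud et al. (1999) noticed that a force that smooths the curve suggests a trading strategy, and tried it on data. Duffee (2010) found very large Sharpe ratios in flexible factor models. We know of no earlier result that relates compactness of the operator, absence of arbitrage and decay of the eigenvalues. Polynomial decay is the usual assumption in the statistical theory of the model; see, for example, Mas and Roche (2026).

Our analysis has limits. Trading is frictionless, and maturities may be arbitrarily close. Arbitrage is meant in the mean-variance sense of Chamberlain and Rothschild (1983). Theorem 2 says which exponents occur, not that every model with those exponents is free of arbitrage.

Section 2 sets up the model and Section 3 the arbitrage problem. Sections 4, 5 and 6 each present one theorem. The proofs are in the appendices.

## 2. Model

Let $\delta$ be the sampling period and $\bar T=m\delta$ the longest maturity, where $m\ge2$ is an integer. The forward curve $F_t=\bar f+f_t$ lies in $H=L^2[0,\bar T]$, and bond prices are $P_t(T)=\exp\{-\int_0^TF_t\}$. The mean $\bar f$ is arbitrary, and

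$$f_{t+\delta}=\rho f_t+\varepsilon_{t+\delta}.\tag{A}$$

Two assumptions hold throughout.

**Assumption 1** *The operator $\rho$ is bounded, its spectral radius is less than one, and $f_t=\sum_{k\ge0}\rho^k\varepsilon_{t-k\delta}$.*

**Assumption 2** *The shocks are i.i.d. copies of $\varepsilon=\sum_\nu\xi_\nu g_\nu$, where $\sum\|g_\nu\|^2<\infty$. The $\xi_\nu$ are independent, with mean 0 and variance 1. For some $\kappa$, their densities are bounded by $\kappa$ and $Ee^{s\xi_\nu}\le e^{\kappa s^2}$ for all $s$.*

Every centered Gaussian shock satisfies Assumption 2. Write $\Sigma$ and $\Gamma$ for the covariance operators of $\varepsilon_t$ and $f_t$, so that $\Gamma=\rho\Gamma\rho^*+\Sigma$.

Cut the maturities into blocks $I_i=[i\delta,(i+1)\delta]$, $0\le i<m$. Let $\Pi_i$ and $R$ be multiplication by the indicators of $I_i$ and $[0,\bar T-\delta]$. Define

$$Sx(T)=x(T+\delta)1_{\{T\le\bar T-\delta\}},\qquad Jx(T)=\int_0^Tx,\qquad K=S-\rho.$$

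For a random curve $X$, let $\lambda_1(X)\ge\lambda_2(X)\ge\dots$ be the eigenvalues of its second moment operator. Its **decay exponent** is

$$a(X)=\sup\{a:\lambda_n(X)=O(n^{-a})\}\in[1,\infty].$$

Brownian motion has exponent 2, and each integration adds 2. The **profile** of the model is the vector $(a_0,\dots,a_{m-1})$, where $a_i=a(\Pi_if_t)$. We drop the time index when only the distribution matters.

## 3. The Arbitrage Problem

The gross return on a bond of maturity $T+\delta$, relative to the one-period bond, is

$$G_t(T)=\frac{P_{t+\delta}(T)P_t(\delta)}{P_t(T+\delta)}=\exp\{c(T)+JKf_t(T)-J\varepsilon_{t+\delta}(T)\},\tag{G}$$

where $0\le T\le\bar T-\delta$ and $c=J(S\bar f-\bar f)$. Any $c$ with $c(0)=0$ and $c'\in L^2$ arises from some mean curve: solve $\bar f(T+\delta)=\bar f(T)+c'(T)$ block by block.

A costless portfolio has discounted payoff $V=\sum_kw_k(G_t(T_k)-1)$, where the sum is finite. Conditionally on the shocks up to time $t$, the maximal Sharpe ratio is

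$$\Theta_t=\sup_V\frac{E_tV}{\sqrt{\operatorname{Var}_tV}},\qquad 0/0=0.$$

If $\Theta_t=\infty$, there are costless portfolios with mean one and variance tending to zero.

We call the model **viable** if $\Theta_t<\infty$ with positive probability. We say that it **has a pricing kernel** if, almost surely, there is $Z>0$ with $E_tZ=1$, $E_tZ^2<\infty$ and $E_t[ZG_t(T)]=1$ for all $T$. A kernel excludes exact arbitrage, and it implies viability by the Cauchy-Schwarz inequality. Our necessary conditions for bonds need only viability, while our examples all have kernels.

A stylized example shows what can go wrong. Let $\rho=0$, let $\bar f$ be constant, and let the shocks be Brownian in maturity. For simplicity trade futures, which pay $F_t(T+\delta)-F_{t+\delta}(T)$, on a grid of $N$ steps of length $h$. The spread between two adjacent contracts pays $x_k-y_k$. Here $x_k$ is an increment of today's curve and is known, while the $y_k$ are independent $N(0,h)$. Holding $x_k$ units of each spread gives the Sharpe ratio $(\sum x_k^2/h)^{1/2}$, which is about $\sqrt N$.

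Bonds are harder to analyze than futures. Their returns are nonlinear in the shock, so a kernel can price them by changing any of its moments. The next result, proved in Appendix B, limits what such changes can do.

**Proposition 1** *In a viable model, $a(\Pi_jKf)\ge a(\Pi_j\varepsilon)+1$ for $0\le j\le m-2$.*

That is, the premium $Kf$ must be one order smoother than the risk.

## 4. Compact Operators and Predictive Factors

Suppose that for some $a>1$,

$$\lambda_n(\varepsilon)=O(n^{-a})\quad\text{and}\quad\liminf n^a\lambda_n(S\varepsilon)>0.\tag{H}$$

This says that deleting the first block of maturities does not change the order of the eigenvalues. It holds for Brownian and Ornstein-Uhlenbeck shocks, integrated Brownian motion, fractional Brownian motion (Bronski (2003)), and Matérn shocks of any smoothness (Widom (1963)).

Let $\mu_n=\lambda_n(\rho f)$. These are the eigenvalues of the operator pencil of Kargin and Onatski, so $\mu_n$ is the fall in mean squared error due to the $n$-th predictive factor. The proof of the following theorem is also in Appendix B.

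**Theorem 1** *Suppose (H) holds.*

*i) If $\rho$ is compact, then $\Theta_t=\infty$ almost surely, whatever the mean curve.*

*ii) If the model is viable, then $a(RKf)\ge a+1$ and*
$$\liminf n^a\mu_n\ge\liminf n^a\lambda_n(R\rho f)\ge\liminf n^a\lambda_n(Sf)>0.$$

*iii) For $\rho=S$ and a suitable mean curve, $Z=1$ is a pricing kernel, and $\mu_n=\lambda_n(Sf)$.*

Thus in a viable model that satisfies (H), no finite-rank estimator converges to $\rho$ in operator norm. Part ii) also suggests a remedy. On $[0,\bar T-\delta]$, the best forecast of rank $k$ has excess mean squared error at least of order $k^{1-a}$. Shifting the curve and applying $k$ predictive factors to the remainder leaves an excess error of at most $k^{-a+o(1)}$.

## 5. Arbitrage-Free Profiles

If (H) is dropped, a Hilbert-Schmidt operator becomes possible, but the exponent must rise with maturity. Appendix C establishes exactly how.

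**Theorem 2** *Let $(a_0,\dots,a_{m-1})\in[1,\infty]^m$.*

*i) This vector is the profile of a viable model with Hilbert-Schmidt $\rho$ if and only if*

$$a_0+1\le a_1\le\dots\le a_{m-1},\qquad \#\{i:x-1<a_i\le x\}\le x-a_0+1\ \text{ for all real }x\ge a_0.\tag{W}$$

*ii) If (W) holds, the model can be chosen Gaussian, with positive definite $\Sigma$ and with a pricing kernel.*

*iii) Given $a_0$, the smallest solution of (W) is*
$$a_i=a_0+\left\lfloor\frac{\sqrt{8i+1}-1}{2}\right\rfloor.$$

*iv) The vector is the profile of a viable model with $\rho$ of finite rank if and only if $a_{i+1}\ge a_i+1$ for all $i\le m-2$.*

The smallest values of $a_i-a_0$ are $0,1,1,2,2,2,3,3,3,3,\dots$ For instance, suppose (A) holds for daily data with a Hilbert-Schmidt operator, and a year has 252 periods. Then viability forces the curve beyond one year to have exponent at least 22. The exponent of nine times integrated Brownian motion is only 20.

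## 6. Futures and Lognormal Pricing Kernels

A portfolio of futures pays $\langle w,SF_t-RF_{t+\delta}\rangle$, where $w\in H$. By the Riesz theorem, the Sharpe ratios of such portfolios are bounded exactly when $R(S\bar f-\bar f)+RKf_t$ lies in the range of $R\Sigma^{1/2}$.

A similar condition arises for bonds with Gaussian shocks and a **lognormal kernel**, $Z=\exp\{\sum\theta_\nu\xi_\nu-\frac12\sum\theta_\nu^2\}$, where $\theta\in\ell^2$ is known at time $t$. This is the kernel used by Ang and Piazzesi (2003). It shifts the shock by $\sum\theta_\nu g_\nu$, a general element of $\operatorname{Ran}\Sigma^{1/2}$. With $\omega(T)=\operatorname{Var}J\varepsilon(T)$, it prices the bonds if and only if

$$c'+\tfrac12\omega'+Kf_t=\sum\theta_\nu g_\nu\quad\text{on }[0,\bar T-\delta].$$

In both cases, therefore,

$$\Pr\{d+RKf_t\in\operatorname{Ran}R\Sigma^{1/2}\}>0\quad\text{for some non-random }d\in H.\tag{L}$$

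Appendix D finds the sharp consequence of this condition.

**Theorem 3**

*i) If $\rho$ is Hilbert-Schmidt and (L) holds, then $a_i\ge a_0+\lceil i/2\rceil$ for all $i$.*

*ii) For every finite $a_0\ge1$, equality holds for all $i$ in some Gaussian model with Hilbert-Schmidt $\rho$, positive definite $\Sigma$ and a lognormal kernel. With a constant mean curve instead, the same model has bounded Sharpe ratios for futures almost surely.*

**Remark:** The bounds of Theorems 2 and 3 first differ at $i=5$. Hence for $m\ge6$ there are Gaussian auto-regressions that have a pricing kernel but no lognormal one. They are free of arbitrage if the curve is read as forward rates, but not if it is read as futures rates.

## Conclusion

For the usual shock processes, the Hilbert-Schmidt assumption on the auto-regressive operator is incompatible with bounded Sharpe ratios. It can be kept only if the decay exponent rises with maturity as (W) prescribes. The alternative is to build the shift into the model and apply predictive factors to the premium, whose eigenvalues decay faster in every viable model that satisfies (H).

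## Appendix A

The letter $C$ denotes constants that may change from line to line. For a compact operator $U$ with singular values $s_n(U)$, put $a(U)=\sup\{a:s_n(U)^2=O(n^{-a})\}$.

A square-integrable random element $X$ of a Hilbert space defines an operator $U_X:Z\mapsto E[ZX]$ on $L^2(\Omega)$. Its squared Hilbert-Schmidt norm is $E\|X\|^2$, and $s_n(U_X)^2=\lambda_n(X)$. Thus $a(X)=a(U_X)$.

The min-max principle and the inequalities

$$s_{n+k-1}(U+V)\le s_n(U)+s_k(V),\qquad s_{n+k-1}(UV)\le s_n(U)s_k(V)\tag{1}$$

give the following rules, which we use without further mention.

- The exponent of a finite sum is at least the smallest exponent of its terms. Terms of finite rank do not affect it.
- A bounded factor cannot lower the exponent. A Hilbert-Schmidt factor, on either side, raises it by at least 1.
- For bounded $B$, we have $\lambda_n(B\varepsilon)\le\lambda_n(Bf)$ and $\lambda_n(B\rho^kf)\le\lambda_n(Bf)$, because $\Sigma\le\Gamma$ and $\rho^k\Gamma\rho^{*k}\le\Gamma$.

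Call $X$ **linear** if $X=\sum\xi_\nu x_\nu$, with $\sum\|x_\nu\|^2<\infty$ and $\xi_\nu$ as in Assumption 2. Bounded linear images of $\varepsilon$ and $f$ are linear. Each coordinate of a linear $X$ is sub-Gaussian at the scale of its standard deviation. Summing the squared coordinates by Minkowski's inequality gives

$$(E\|X\|^{2k})^{1/2k}\le C\sqrt k\,(E\|X\|^2)^{1/2},\qquad k\ge1,\tag{2}$$

where $C$ depends only on $\kappa$.

We use three published results.

**Fact 1** (Rudelson and Vershynin (2015), Theorem 1.1). If a random vector has independent coordinates with densities bounded by $\kappa$, then its orthogonal projection on any $n$-dimensional subspace has density bounded by $(C\kappa)^n$, with $C$ absolute.

**Fact 2** (McCarthy (1967) for $p<1$). Let $\|U\|_p=(\sum s_n(U)^p)^{1/p}$ and $r=\min(p,1)$. Then $\|\cdot\|_p^r$ is subadditive.

**Fact 3** (Douglas (1966)). If $AA^*\le BB^*$, then $A=BD$ for a contraction $D$.

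## Appendix B

Let $W=H^1(I_j)$ be the Sobolev space on a block. Scale its Hilbert norm so that $\|xy\|\le\|x\|\|y\|$.

The first lemma is in the spirit of the summability estimates for lognormal fields of Bachmayr, Cohen, DeVore and Migliorati (2017). The second compares entropy with small ball probabilities, an idea that we take from Kuelbs and Li (1993).

**Lemma 1.** *If $X$ is linear in $W$, then $E\|e^X\|^2<\infty$ and $a(e^X)\ge a(X)$.*

**Proof:** By (2), the series $\sum X^k/k!$ converges absolutely in mean square. This settles the case $a(X)=1$.

Otherwise take $1<a<b<a(X)$, $p=2/a$ and $r=\min(p,1)$. Let $X_l$ be the projection of $X$ on its principal components with indices in $[2^l,2^{l+1})$. Then $E\|X_l\|^2\le C2^{l(1-b)}$.

The product $Y=X_{l_1}\cdots X_{l_k}$ takes values in a fixed space of dimension at most $D=2^{l_1+\dots+l_k}$. Hölder's inequality and (2) give

$$\|U_Y\|_p\le D^{1/p-1/2}\|U_Y\|_2\le D^{(a-1)/2}(C\sqrt k)^kD^{(1-b)/2}=(C\sqrt k)^kD^{-(b-a)/2}.$$

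Expanding each $X^k$ into such products and using Fact 2, we get

$$\|U_{e^X-1}\|_p^r\le\sum_{k\ge1}\left(\frac{(C\sqrt k)^k}{k!}\right)^r\Big(\sum_{l\ge0}2^{-lr(b-a)/2}\Big)^k<\infty.$$

Hence $\lambda_n(e^X)=O(n^{-a})$. □

**Lemma 2.** *Let $X$ be linear in $W$, let $x_0\in W$, and let $U$ be a Hilbert-Schmidt operator into $W$. If $\Pr\{e^{x_0+X}\in\operatorname{Ran}U\}>0$, then $a(X)\ge a(U)+1$.*

**Proof:** Let $\mathcal E$ be the image under $U$ of the closed ball of radius $M$. For large $M$, the set

$$\mathcal A=\{x:\|x\|\le M,\ e^{x_0+x}\in\mathcal E\}$$

contains $X$ with some probability $p_0>0$. Fix $0<a<a(U)$.

First we cover $\mathcal A$. The semi-axes of $\mathcal E$ are at most $C_0k^{-a/2}$, $k\ge1$. Put $r=C_0n^{-a/2}$. Then $\mathcal E$ lies within distance $r$ of the $n$-dimensional ellipsoid with semi-axes $r(n/k)^{a/2}$, $k\le n$. By comparison of volumes, that ellipsoid has an $r$-net with at most

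$$3^n\prod_{k\le n}(n/k)^{a/2}\le(3e^{a/2})^n$$

points.

For $x,y\in\mathcal A$, write $e^{x_0+x}-e^{x_0+y}=(x-y)\phi$ with $\phi=\int_0^1e^{x_0+y+s(x-y)}ds$. Uniformly in $x$ and $y$, the function $\phi$ is bounded in $W$ and bounded away from zero. So $1/\phi$ is bounded in $W$, and $\|x-y\|\le C\|e^{x_0+x}-e^{x_0+y}\|$. Therefore $\mathcal A$ is covered by $C^n$ balls of radius $Cn^{-a/2}$.

Next we bound the probability of a ball. We may assume that $\lambda_n=\lambda_n(X)>0$. The vector of the first $n$ standardized principal components of $X$ is $O\xi$, where $O$ has $n$ orthonormal rows in $\ell^2$. Keep enough columns of $O$ for all $n$ singular values of the truncated matrix to exceed $1/2$. By Fact 1, the truncated sum has density at most $C^n$. Adding the independent remainder preserves this bound.

A Euclidean ball of radius $s$ has volume at most $(Cs/\sqrt n)^n$. Hence $X$ falls in any given ball of radius $s$ with probability at most $(Cs/\sqrt{n\lambda_n})^n$.

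Together the two estimates give

$$p_0\le\left(\frac{Cn^{-a/2}}{\sqrt{n\lambda_n}}\right)^n,$$

so $\lambda_n=O(n^{-a-1})$. □

**Proof of Proposition 1:** Fix a value of $f_t$ at which $\Theta_t<\infty$. Portfolio payoffs are then functions of $\varepsilon=\varepsilon_{t+\delta}$. The constant 1 is not in the mean-square closure of the space of payoffs. Normalizing its component orthogonal to that space, we obtain a square-integrable $Z$, possibly of varying sign, with $EZ=1$ and $E[ZG_t(T)]=1$ for all $T$. By (G),

$$e^{-c-JKf_t}=E[Ze^{-J\varepsilon}]\quad\text{on }I_j.$$

Thus, with positive probability, the left side lies in the range of $U_Y$, where $Y=e^{-J\varepsilon}|_{I_j}$. Lemmas 1 and 2 give $a(JKf|_{I_j})\ge a(J\varepsilon|_{I_j})+1$, with exponents computed in $W$. Finally, $x\mapsto(x(j\delta),x')$ is an isomorphism of $W$ onto $\mathbb R\oplus L^2(I_j)$. So these exponents are $a(\Pi_jKf)$ and $a(\Pi_j\varepsilon)$. □

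**Proof of Theorem 1:** Suppose the model is viable. Proposition 1 gives $a(RKf)\ge a+1$, and so

$$\lambda_n(RK\varepsilon)\le\lambda_n(RKf)=o(n^{-a}).$$

If $\rho$ were compact, (1) would give $\lambda_n(\rho\varepsilon)=o(n^{-a})$. Since $S=R\rho+RK$, we would get $\lambda_n(S\varepsilon)=o(n^{-a})$, contrary to (H). This proves i).

For ii), apply (1) with $k=\lceil\gamma n\rceil$:

$$\lambda_{n+k}(Sf)^{1/2}\le\lambda_n(R\rho f)^{1/2}+\lambda_k(RKf)^{1/2}.$$

Multiply by $n^{a/2}$, let $n\to\infty$, and then let $\gamma\to0$. The other inequalities follow from $\lambda_n(R\rho f)\le\mu_n$ and $\lambda_n(Sf)\ge\lambda_n(S\varepsilon)$.

For iii), note that $S^m=0$ and $K=0$, and choose $c=-\log Ee^{-J\varepsilon}$. □

## Appendix C

**Proof of Theorem 2:** We first restate (W). It holds if and only if the sequence is nondecreasing and, for each $i\ge1$, there is $j=j(i)<i$ with

$$a_i\ge a_j+1\quad\text{and}\quad a_i\ge a_0+i-1-j.\tag{3}$$

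Indeed, (3) is trivial when $a_i=\infty$. If (W) holds and $a_i<\infty$, take the largest $j$ with $a_j\le a_i-1$. The $i-j$ terms $a_{j+1},\dots,a_i$ lie in $(a_i-1,a_i]$, which gives (3).

Conversely, (3) gives $a_1\ge a_0+1$. If $i\ge1$ is the last index with $a_i\in(x-1,x]$, this interval contains at most $i-j(i)\le x-a_0+1$ terms. If there is no such index, it contains at most one term.

*Necessity.* Proposition 1 gives $a(\Pi_jKf)\ge a_j+1$. Also $a(\Pi_j\rho f)\ge a_j$, and

$$a_{j+1}=a(\Pi_jSf)=a(\Pi_j\rho f+\Pi_jKf).$$

Hence the profile is nondecreasing, and $a(f)=a_0$. If $\rho$ has finite rank, the same identity gives $a_{j+1}\ge a_j+1$.

Since $\Pi_0S^j=S^j\Pi_j$, telescoping yields

$$\Pi_0S^if=\Pi_0\rho^if+\sum_{j=0}^{i-1}S^j\Pi_jK\rho^{i-1-j}f.$$

The left side has exponent $a_i$. The exponent of the $j$-th summand is at least $a(\Pi_jKf)\ge a_j+1$. It is also at least $a_0+i-1-j$, by counting Hilbert-Schmidt factors. The first term on the right has exponent at least $a_0+i$, which is no less than the bound for $j=0$. Therefore

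$$a_i\ge\min_{j<i}\max\{a_j+1,\ a_0+i-1-j\},$$

which is (3).

For the converse we need a small shock of full rank that is easy to price.

**Lemma 3.** *Suppose $\rho^m=0$, and let $e_1,e_2,\dots$ be an orthonormal basis of $H$ such that $\rho e_r$ and $Se_r$ lie in the span of $e_1,\dots,e_{r-1}$. Then there are $\tau_r>0$ with the following property. If $f^0$ solves (A) with the shock $\varepsilon^0=\sum\zeta_r\tau_re_r$, where the $\zeta_r$ are independent $N(0,1)$, then $a(f^0)=\infty$ and $Kf^0_t=\sum\theta_r\tau_re_r$ with $E\sum\theta_r^2<\infty$.*

**Proof:** Choose $\tau_r\le2^{-r}$ recursively. Make it so small that, for every $k<m$, the coefficients of $\tau_rK\rho^ke_r$ with respect to $\tau_1e_1,\dots,\tau_{r-1}e_{r-1}$ have Euclidean norm at most $2^{-r}$. Both claims follow from $f^0_t=\sum_{k<m}\rho^k\varepsilon^0_{t-k\delta}$. □

*Construction.* Write $x^{(l)}=S^{*l}x$ for the translate of $x\in L^2(I_0)$ to block $l$.

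If $a_0=\infty$, take $\rho=0$, a basis consisting of translates, $\varepsilon=\varepsilon^0$ and $c=-\omega/2$. By Section 6, there is a lognormal kernel.

Now let $a_0<\infty$. Below, $i$ ranges over the indices with $a_i<\infty$. Put $b_i=a_i-a_0$, $L_0=0$ and $L_i=i-1-j(i)$. By (3), $L_i\le b_i$ and $b_i-b_{j(i)}\ge1$. Let

$$q_n=\frac{1}{\sqrt n\,\log(n+2)},\qquad\sigma_n=q_n^{a_0}.$$

Both sequences are square-summable and less than one.

Take three disjoint closed intervals $A_0,A_+,A_-$ in the interior of $I_0$. Let $\chi$ be continuous and piecewise linear, equal to $\pm1$ on $A_\pm$, and zero at $0$ and on $[\delta,\bar T]$. Choose orthonormal functions $u_n$ supported on $A_0$. For $0\le k\le L_i$, choose orthonormal functions $\phi_{nik}$ on $A_+$ and $\psi_{nik}$ on $A_-$, all with integral zero. Put $v^\pm_{nik}=(\phi_{nik}\pm\psi_{nik})/\sqrt2$. Then

$$\chi\cdot Jv^+_{nik}=Jv^-_{nik}.\tag{4}$$

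Complete the $u$'s and $v$'s to an orthonormal basis of $L^2(I_0)$. Its translates form a basis of $H$. Suppressing the index $n$, define

$$y_{ik}=q^{b_i}u^{(i-k)}+q^kv^-_{ik}\quad(0\le k\le L_i),\qquad\rho v^-_{ik}=q^{-k}y_{i,k+1}\quad(0\le k<L_i).$$

Let $\rho$ vanish on all other basis vectors. For $k<L_i$ we have $k\le b_i-1$, so $\|\rho v^-_{ik}\|\le2q$. Hence $\rho$ is Hilbert-Schmidt. Moreover, $\rho y_{ik}=y_{i,k+1}$ for $k<L_i$ and $\rho y_{iL_i}=0$, so $\rho^m=0$.

In words, a small feature at a long maturity comes with a larger marker at the short end. The operator reads the marker, and so moves the feature down the curve at a small cost in norm.

The basis splits into finite groups whose spans are invariant under $\rho$ and $S$. There is one group for each $n$, and one for the translates of each remaining function. In group $n$, list $u$ first, then the $v^-_{ik}$ in decreasing order of $k$, then the $v^+_{ik}$. In every group, let each function be followed by its translates in increasing order. Then Lemma 3 applies.

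With independent standard normal coefficients, put

$$\varepsilon=\eta\chi'+\sum_n\sigma_n\Big(\sum_i\xi_{ni}\,y_{ni0}+\sum_{i,k}\xi^+_{nik}\,v^+_{nik}\Big)+\varepsilon^0.\tag{5}$$

The last term makes $\Sigma$ positive definite. Choose the mean curve so that $c=-\omega/2$.

*The profile.* Both $\rho$ and $S$ annihilate $\chi'$ and the $v^+$'s. Thus, apart from $f^0_t$ and a multiple of $\chi'$, the curve $f_t$ is the sum of all the vectors $\sigma_ny_{nik}$ and $\sigma_nv^+_{nik}$ with independent standard normal coefficients.

On each block, the terms with different $n$ lie in orthogonal spaces of bounded dimension. On block 0, the terms with index $n$ have total variance of order $\sigma_n^2=q_n^{2a_0}$. On block $l\ge1$, they reduce to the vectors $q_n^{a_i}u_n^{(l)}$ with $l\le i\le l+L_i$. By monotonicity, their total variance lies between $q_n^{2a_l}$ and $mq_n^{2a_l}$, and it is zero if $a_l=\infty$. So block $l$ has exponent $a_l$.

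*The kernel.* Direct computation gives $Ky_{00}=0$ and, for $i\ge1$ and $j=j(i)$,

$$Ky_{ik}=-q^{k+1}v^-_{i,k+1}\quad(k<L_i),\qquad Ky_{iL_i}=q^{b_i}u^{(j)}=q^{b_i-b_j}(y_{j0}-v^-_{j0}).$$

The coefficients $q^{k+1}$ and $q^{b_i-b_j}$ are at most $q$. Write (5) as $\sum\xi_\nu g_\nu$. Since $\sum q_n^2<\infty$, Lemma 3 shows that

$$Kf_t=\sum_\nu\theta_\nu g_\nu+\sum_{n,i,k}\beta_{nik}\,\sigma_nv^-_{nik},\tag{6}$$

where $\theta$ and $\beta$ are known at time $t$ and almost surely square-summable. Each $v^-_{nik}$ is a multiple of one of the vectors $\tau_re_r$, which are among the $g_\nu$. Moving finitely many terms from the second sum to the first, we may therefore assume that $\|\beta\|\le1/2$.

Let $Q$ be the Gaussian law of next period's coefficients with mean $\theta$ and identity covariance, except that

$$\operatorname{Cov}_Q(\eta,\xi^+_{nik})=-\beta_{nik}.$$

This law differs from the standard one only on a subspace of dimension at most three. Its covariance has spectrum in $[1/2,3/2]$. Hence its density $Z$ is positive and square-integrable.

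Under $Q$, the variable $J\varepsilon(T)$ has mean $\sum\theta_\nu Jg_\nu(T)$. By (4), its variance is

$$\omega(T)-2\sum\beta_{nik}\sigma_nJv^-_{nik}(T).$$

Now (6) gives $\log E_Qe^{-J\varepsilon(T)}=\omega(T)/2-JKf_t(T)$. By (G), $E_QG_t(T)=1$. This proves i) and ii).

If $a_i\ge a_{i-1}+1$ for all $i$, we can take $j(i)=i-1$. Then $\rho=0$, which completes iv).

For iii), let $a_0$ be finite. Condition (W) allows only one term in $[a_0,a_0+1)$. For an integer $r\ge1$, it allows at most $r+1$ terms in $[a_0+r,a_0+r+1)$, as we see by taking $x$ to be the largest of them. So $a_i\ge a_0+s$ whenever $i\ge s(s+1)/2$. This is the stated bound, and the sequence that attains it satisfies (W). □

## Appendix D

**Proof of Theorem 3:** The first step adapts the zero-one law of Driscoll (1973) to our shocks. Let $A=R\Sigma^{1/2}$ and write $X=RKf=\sum\xi_\nu x_\nu$.

Since $\xi_\nu$ has no atoms, Fubini's theorem gives two points of the event in (L) that differ only in $\xi_\nu$. Hence every $x_\nu$ lies in $\operatorname{Ran}A$. The event is then a tail event, so it has probability one.

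Let $Y$ be the difference of two independent copies of $X$. Then $Y\in\operatorname{Ran}A$ almost surely. With $A^+$ the pseudo-inverse,

$$N_\alpha=\|(AA^*+\alpha I)^{-1/2}Y\|^2\ \uparrow\ \|A^+Y\|^2<\infty\quad\text{as }\alpha\downarrow0.$$

By (2) and the Paley-Zygmund inequality, $\Pr\{N_\alpha\ge EN_\alpha/2\}$ is bounded away from zero. So $EN_\alpha$ is bounded, and $E\|A^+Y\|^2<\infty$. Thus $U_Y=AU_{A^+Y}$, where the last factor is Hilbert-Schmidt.

Put $M=\Gamma^{1/2}$. We have $U_YU_Y^*=2RK\Gamma K^*R$, $\Sigma\le\Gamma$ and $\rho\Gamma\rho^*\le\Gamma$. Fact 3 therefore gives

$$RKM=RM\Lambda,\qquad\rho M=MD,$$

with $\Lambda$ Hilbert-Schmidt and $D$ bounded. Consequently $SM=RM(D+\Lambda)$. Since $R=I-\Pi_{m-1}$, we obtain

$$\rho M=MD,\qquad KM=M\Lambda-\Pi_{m-1}M(D+\Lambda).\tag{7}$$

Let $a_*=a(M)=\min_la_l$, and fix $1\le i\le m-1$. The operator $\Pi_0S^iM=\Pi_0(\rho+K)^iM$ has exponent $a_i$. Expand it into terms $\Pi_0w(\rho,K)M$, where $w$ is a word of length $i$.

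If $w$ has at least $\lceil i/2\rceil$ letters $\rho$, the term has exponent at least $a_*+\lceil i/2\rceil$.

Otherwise $w$ has at least $\lceil i/2\rceil$ letters $K$. Move $M$ to the left by (7). This produces $\Pi_0Mw(D,\Lambda)$, whose exponent is at least $a_*+\lceil i/2\rceil$, and remainders of the form

$$\Pi_0\tilde w(\rho,K)\Pi_{m-1}MB,$$

with $B$ bounded and $\tilde w$ a word of length $l\le m-2$. Up to a Hilbert-Schmidt operator, $\tilde w(\rho,K)$ is $0$ or $S^l$. Since $\Pi_0S^l\Pi_{m-1}=0$, the operator $\Pi_0\tilde w(\rho,K)\Pi_{m-1}$ is Hilbert-Schmidt. So each remainder has exponent at least $a_{m-1}+1$.

We have shown that

$$a_i\ge\min\{a_*+\lceil i/2\rceil,\ a_{m-1}+1\}.$$

Taking $i=m-1$ gives $a_{m-1}\ge a_*+\lceil(m-1)/2\rceil$. The second entry of the minimum can therefore be dropped for every $i$. It follows that $a_*=a_0$, and i) is proved.

For ii), keep $q_n$ and $\sigma_n$ from Appendix C. Take an orthonormal basis $u_{nl}$ of $L^2(I_0)$, with $n\ge1$ and $0\le l<m$. Suppressing $n$, define $z_0=u_0$ and

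$$z_l=qS^*z_{l-1}\quad(l\text{ odd}),\qquad z_l=S^*z_{l-1}+u_l\quad(l\ge2\text{ even}).$$

Let $\rho u_l=z_{l-1}$ for even $l\ge2$, and let $\rho$ vanish on all the other basis vectors $u_l^{(i)}$. For odd $l$, we have $\|z_l\|\le q\sqrt m$, and $z_l$ vanishes on $I_0$. So $\rho$ is Hilbert-Schmidt and $\rho^2=0$.

Give $u_l^{(i)}$ the degree $l+i$. Both $\rho$ and $S$ lower the degree by one, so Lemma 3 applies once each group $n$ is ordered by degree. Put

$$\varepsilon=\sum_{n,l}\sigma_n\xi_{nl}z_{nl}+\varepsilon^0,$$

with independent standard normal coefficients.

We have $\rho z_l=z_{l-1}$ for even $l\ge2$, and $\rho z_l=0$ otherwise. Hence $Kz_l=qz_{l-1}$ for odd $l$, and $Kz_l=0$ for even $l$. Thus $Kf_t=\sum\theta_\nu g_\nu$ with $E\sum\theta_\nu^2<\infty$. By Section 6, the choice $c=-\omega/2$ gives a lognormal kernel, and a constant mean curve gives bounded Sharpe ratios for futures.

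Finally, any part of $z_l$ that lies in block $i$ started at an even index and has been translated $i$ times. Exactly $\lceil i/2\rceil$ of these steps carry the factor $q$. So $\|\Pi_iz_l\|\le q^{\lceil i/2\rceil}$, with equality for $l=i$. As in Appendix C, block $i$ has exponent $a_0+\lceil i/2\rceil$. □
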